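# Learning Markov Potential Games at Every State: Linear Sample Complexity with a Simulator, Quadratic along a Trajectory

Claude

*Autonomous unpublished manuscript*

***Abstract*— Participants in a repeated electricity market need strategies that remain in equilibrium whichever state the grid is in. Narasimha, Lee, Kalathil and Shakkottai modeled such markets as Markov Potential Games (MPGs), and showed that agents who take turns at Q-learning along one trajectory reach an ε-Nash equilibrium at every state. We determine how many samples this task requires. Consider $I$ agents with $A$ actions each, $S$ states, effective horizon $H$ and a potential of range $D$. With a simulator, we learn a deterministic equilibrium from $\tilde O(ISADH^3/\epsilon^3)$ samples. Along a rapidly mixing trajectory with smallest state-action frequency $\mu_{\min}$, we use $\tilde O(ISDH^3/(\mu_{\min}\epsilon^3))$ samples. Over a wide range of parameters, we prove that both bounds are optimal up to logarithmic factors. The lower bounds extend, without the factor $I$, to randomized equilibria. Since $\mu_{\min}\le 1/(SA)$, learning along a trajectory is quadratic in $S$ even under nearly uniform coverage, whereas learning with a simulator is linear. No such gap exists for a single agent.**

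## I. Introduction

Rooftop generators, batteries and flexible loads now trade repeatedly in electricity markets. Their decisions change the condition of the grid, which in turn changes what later decisions are worth. Narasimha, Lee, Kalathil and Shakkottai [1] model this feedback by a Markov potential game (MPG), and ask for a policy from which no agent gains more than $\epsilon$ by deviating, *from any initial state*. This is a natural requirement for demand response, where incentives matter most in the rare states in which the grid is under stress.

Their learning result [1, Theorem 5] lets the agents take turns running Q-learning on a single trajectory. With $H=1/(1-\gamma)$, each turn takes $\tilde O(t_{\rm mix}H^5/(\mu_{\min}^2\epsilon^2))$ samples. The accuracy $\epsilon$ must be less than half the smallest nonzero gap between Q-values, and the theorem does not bound the number of turns.

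The requirement at every state makes turns hard to count. A turn may raise the potential by $\epsilon$ at only one of the $S$ states. The usual argument therefore allows $SD/\epsilon$ turns, where $D$ is the range of the potential. Each turn samples all states, so the total cost is quadratic in $S$. We show that this quadratic cost is unavoidable along a trajectory and avoidable with a simulator.

### Main Contributions

(i) We give a localized better response rule that revises the policy at only $\tilde O(SD/\epsilon)$ states in total, counted over all turns (Theorem 1). It works in every MPG and needs no gap assumption.

(ii) We show that the samples at unrevised states can be reused, although the policy depends on them. This gives a simulator bound that is linear in $S$ (Theorem 2). A more routine argument gives a trajectory bound (Theorem 3).

(iii) We prove lower bounds for all learners, including centralized ones (Theorem 4). For deterministic equilibria of common-reward games with nearly uniform coverage, the resulting rates are as follows (Corollary 1).

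| Access | Minimax number of samples |
|---|---|
| Simulator | $\tilde\Theta(I\,S\,A\,H^4/\epsilon^3)$ |
| One trajectory | $\tilde\Theta(I\,S^2A\,H^4/\epsilon^3)$ |

All proofs are in the supplementary material after the references.

## II. Related Work

Finite improvement paths in potential games go back to [2]. Policy gradient methods for MPGs are analyzed in [3], [4], and the recent work [5] gives finite-time guarantees for uncoordinated learning along one trajectory. These results measure the Nash gap from a given initial distribution.

The closest upper bound is due to Song, Mei and Bai [6]. Their coordinate ascent method uses $\tilde O(DH^3S\sum_i|\mathcal A_i|/\epsilon^3)$ episodes in an episodic MPG with a fixed initial state. Applying their argument to all initial states gives the quadratic cost described above. The rate $\epsilon^{-11/4}$ of [7] requires a gap assumption. The lower bounds known to us scale as $\epsilon^{-2}$ and at most linearly in $S$ [6], [8]. To our knowledge, neither a linear bound for equilibrium at every state nor a quadratic lower bound was known.

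Several of our tools have earlier sources. The single-agent subroutine is the monotone variance-reduced value iteration of [9], analyzed with the total variance bound of [10]. The random threshold is modeled on ball growing in metric decompositions [11]. The reuse of samples combines the holdout and description-length ideas of adaptive data analysis [12]; a different approach to reuse appears in [13]. Hidden paths are classical in lower bounds for local search [14], and were extended to mixed equilibria of potential games in [15]. Making each step of a hidden chain statistically expensive follows [16].

## III. Preliminaries

A Markov game has agents $i\in[I]$, a state space $\mathcal S$ of size $S$, and action sets $\mathcal A_i$ with $A=\max_i|\mathcal A_i|$. It has deterministic rewards $r_i(s,a)\in[0,1]$, a kernel $P(\cdot|s,a)$ and a discount factor $\gamma$. Policies are stationary, and agents randomize independently. We write $H=1/(1-\gamma)$,
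$$V_i^\pi(s)=\mathbb E^\pi_s\sum_{t\ge0}\gamma^tr_i(s_t,a_t),$$
and $\|\cdot\|$ for the supremum norm. A tilde hides polylogarithmic factors in all parameters, including $1/\delta$.

**Definition 1.** *A joint policy $\pi$ is an $\epsilon$-Nash equilibrium ($\epsilon$-NE) if $V_i^{\pi_i',\pi_{-i}}(s)\le V_i^\pi(s)+\epsilon$ for all $i$, $\pi_i'$ and $s$.*

**Definition 2.** *The game is an MPG of range $D$ if there are vectors $\Lambda^\pi\in\mathbb R^{\mathcal S}$ with*
$$\Lambda^{\pi_i',\pi_{-i}}-\Lambda^{\pi}=V_i^{\pi_i',\pi_{-i}}-V_i^{\pi},\qquad \|\Lambda^\pi-\Lambda^{\pi'}\|\le D$$
*for all $i,\pi,\pi'$.*

These are the definitions of [1], with the range made explicit. One can always take $D=IH$. If the agents have a common reward, one can take $D=H$. Throughout, $0<\epsilon\le\min\{1,D\}$ and $0<\delta<1$.

A *sample* at $(s,a)$ consists of the rewards and a next state drawn from $P(\cdot|s,a)$. With a *simulator*, the learner chooses both $s$ and $a$. Along a *trajectory*, $s$ must be the state most recently drawn. For trajectories we use the coverage assumption of [1], written for the MDP faced by the learning agent.

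**Condition 1.** *Suppose any agent $i$ plays uniformly at random and the others follow any deterministic policy. Then the chain $(s_t,a_{i,t})$ is ergodic, its stationary probabilities are at least $\mu_{\min}$, and its $1/4$-mixing time is at most $t_{\rm mix}$.*

## IV. Computation of NE in Markov Potential Games

In this section the kernel is accessed only through estimates of expectations. Section V produces these estimates from samples. Set
$$J=\lceil\log_2 2S\rceil,\qquad \xi=\frac{\epsilon}{6J+1},\qquad W=\Big\lceil\frac{3SD}{\xi}\Big\rceil\Big\lceil\log_2\frac3\delta\Big\rceil .$$

### A. Restricted Best Responses

A *request* $(v,n)$ at $(s,a)$ specifies a vector $v\ge0$ and a precision $n\ge1$. Let $Pv$ and $\sigma_v$ be the mean and standard deviation of $v$ under $P(\cdot|s,a)$. An answer $p$ is *valid* if
$$0\le Pv-p\le \sigma_v/\sqrt n+\|v\|/n. \tag{1}$$

For deterministic $\pi$ and $U\subseteq\mathcal S$, consider the MDP in which agent $i$ may choose any action on $U$, and all other actions are given by $\pi$. We call its state-action pairs *allowed* and denote its optimal value by $V^U_i$. Thus $V_i^\emptyset=V_i^\pi$, and $V_i^{\mathcal S}$ is the best response value.

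**Algorithm 1** Solve$(i,\pi,U)$

1. Set $v\leftarrow0$, $\hat\pi\leftarrow\pi$, $n_0\leftarrow64H^3/\xi^2$ and $n_1\leftarrow256H^2$.
2. Repeat for $E=\lceil\log_2(2H/\xi)\rceil$ epochs:
   - Set $\bar v\leftarrow v$. Request $(\bar v,n_0)$ at all allowed pairs, obtaining answers $p_0$.
   - Repeat $\lceil2H\rceil$ times:
     - Request $(v-\bar v,n_1)$ at all allowed pairs, obtaining answers $p_1$. Put $q=r_i+\gamma(p_0+p_1)$.
     - Wherever $\max_a q(s,a)>v(s)$, set $v(s)$ to this maximum and $\hat\pi(s)$ to a maximizer.
3. Return $(v,\hat\pi)$.

**Lemma 1.** *If all answers are valid, then $V_i^U-\xi\le v\le V_i^{\hat\pi}\le V_i^U$.*

This is essentially the result of [9]. We include a proof because we need it for arbitrary valid answers.

### B. Localized Better Response

**Algorithm 2** Localized Better Response

Start from any deterministic $\pi$ and repeat the following *round*.

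1. Each agent $i$ computes $\hat\Delta_i$, the value returned by Solve$(i,\pi,\mathcal S)$ minus that returned by Solve$(i,\pi,\emptyset)$.
2. If $\hat\Delta_i(s)\le6J\xi$ for all $i$ and $s$, return $\pi$. Otherwise take the first agent $i$ for which this fails, and put $U_j=\{s:\hat\Delta_i(s)>6j\xi\}$ for $0\le j\le J$.
3. Draw $j\in\{0,\dots,J-1\}$ with probability proportional to $2^j$.
4. Replace $\pi$ by the policy returned by Solve$(i,\pi,U_j)$.

We say that the states of $U_j$ are *revised*, and call $|U_j|$ the *work* of the round.

**Lemma 2.** *Suppose all answers are valid, and let $\pi'$ be the policy produced in step 4. Conditionally on the history before step 3,*
$$\mathbb E\sum_s\big(\Lambda^{\pi'}(s)-\Lambda^\pi(s)\big)\ge\xi\,\mathbb E|U_j| .$$

Each revised state thus earns nearly $\epsilon$ in total potential. Greedy switching at individual states guarantees only about $\epsilon/H$.

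**Theorem 1.** *Suppose all answers are valid, but may otherwise depend arbitrarily on the past. Then Algorithm 2 almost surely returns a deterministic $\epsilon$-NE. With probability at least $1-\delta/3$, its total work is at most $W$.*

## V. Learning in MPGs

From now on, Algorithm 2 is aborted if its work would exceed $W$, so it has at most $W+1$ rounds. A round makes at most $2I+1$ calls to Solve, and each call submits $E(\lceil2H\rceil+1)$ vectors. We call the successive positions of these vectors within a round *slots*. A request is named by its round, slot, agent, state and the action of that agent. The number
$$Q=2(W+1)(2I+1)E(\lceil2H\rceil+1)\,ISA$$
is at least twice the number of names. Put $\iota=\ln(12Q^2/\delta)$.

A *batch* for precision $n$ consists of $N_n=1+\lceil16200\,\iota n\rceil$ samples at one pair $(s,a)$. Let $\alpha=\sqrt{2\iota/(N_n-1)}$. Given $v$, the batch yields the sample mean $\hat p$, the unbiased sample variance $\hat\sigma^2$, and the radius $\hat\theta=\alpha\hat\sigma+2\alpha^2\|v\|$.

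### A. Learning with a Simulator

At a state that has not been revised, every agent faces the same transition probabilities as before, so we would like to keep the old samples. However, the new vectors depend on those samples. A union bound over all policies would lose the factor $S$ that we are trying to save. We therefore pair each batch with a second one, whose only use is to detect overfitting.

A *cell* consists of a slot, an agent, a state, an action of that agent, and the last completed round in which the state was revised (zero if there is none). Each request belongs to one cell.

**Algorithm 3** Audited Answer to a Request

1. If the cell is new, draw a *working* batch and an *audit* batch for it.
2. Compute $(\hat p,\hat\theta)$ from the working batch and $(\hat p',\hat\theta')$ from the audit batch.
3. If $|\hat p-\hat p'|\le2\hat\theta'$ and $\hat\theta'/3\le\hat\theta\le3\hat\theta'$, answer $\hat p-9\hat\theta$.
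4. Otherwise raise an *alarm*. If it is the $W$-th alarm of the run, abort. If not, redraw both batches and go to step 2.

**Theorem 2.** *In every MPG of range $D$, Algorithms 2 and 3 return a deterministic $\epsilon$-NE with probability at least $1-\delta$. The number of simulator samples is*
$$\tilde O\!\left(\frac{ISA\,DH^3}{\epsilon^3}\right).$$

The running time is polynomial. Each agent uses only states, its own actions and its own rewards. The agents must coordinate their turns and announce the revised sets, but they never evaluate the potential.

### B. Learning along a Trajectory

Let $N=E(N_{n_0}+\lceil2H\rceil N_{n_1})=\tilde O(H^3/\epsilon^2)$. At the start of each round, each agent in turn plays uniformly while the others follow $\pi$. It keeps the first $3N$ transitions from each pair $(s,a_i)$, and stops once it has them all. Each request is answered by $\hat p-\hat\theta$, computed from an unused batch.

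**Theorem 3.** *In every MPG of range $D$ satisfying Condition 1, with probability at least $1-\delta$ this procedure returns a deterministic $\epsilon$-NE within*
$$\tilde O\!\left(\frac{ISD}{\mu_{\min}\,\epsilon}\Big(\frac{H^3}{\epsilon^2}+t_{\rm mix}\Big)\right)$$
*steps.*

## VI. Lower Bounds

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $A\ge2$, $\gamma\ge1/2$, $D\le H$ and $\mu_{\min}\le1/(6SA)$. Put $m=\lceil C\ln(H/(\epsilon\mu_{\min}))\rceil$, and assume*
$$S>2m,\qquad I\ge4m^2,\qquad D/\epsilon\ge Cm^9 .$$
*Consider the common-reward MPGs with these parameters that satisfy Condition 1 with $t_{\rm mix}\le5H$. A learner that outputs an $\epsilon$-NE with probability at least $2/3$ in each of them needs a budget of at least*
$$\frac{SA\,DH^3}{Cm^{18}\,\epsilon^3}\ \text{ simulator samples},\qquad\text{or}\qquad \frac{S\,DH^3}{Cm^{19}\,\mu_{\min}\,\epsilon^3}\ \text{ trajectory steps}.$$
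*If the output policy must be deterministic, both bounds are multiplied by $\min\{I,\,D/(m^9\epsilon)\}$.*

Theorems 2–4 together give the following.

**Corollary 1.** *Under the hypotheses of Theorem 4, and with $I\le D/\epsilon$, the minimax sample complexity of a deterministic $\epsilon$-NE is*
$$\tilde\Theta\Big(\frac{ISA\,DH^3}{\epsilon^3}\Big)\ \text{ with a simulator},\qquad \tilde\Theta\Big(\frac{IS\,DH^3}{\mu_{\min}\epsilon^3}\Big)\ \text{ along a trajectory}.$$
*The same rates hold for randomized equilibria when $I$ is polylogarithmic.*

The table in Section I is the case $D=H$, $\mu_{\min}=1/(6SA)$. The hard instances are built in two steps.

### A. A Counter Game

We first construct a static game in which few agents must solve many problems in sequence. Let $L=2^k$ and
$$\eta=\frac1{128m^3},\qquad K=\frac{6m^3}{\eta},\qquad R=32KL .$$

There are $k$ *registers* $y_1,\dots,y_k\in\{0,1\}^m$, with one agent for each bit. Action $0$ encodes the bit $0$, and every other action encodes $1$. There are also $w$ *workers*, whose joint action is $z$. A worker is *idle* if it plays $0$. Let $Z$ be the set of the $w(A-1)$ worker profiles with exactly one non-idle worker.

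Each binary string $u$ of length less than $k$ has a *key* $\kappa_u\in\{0,1\}^m$, which belongs to register $|u|+1$. The *counter* $T\in\{0,\dots,L-1\}$ has binary digits $d_1\cdots d_k$, most significant first, defined by
$$d_\ell=\mathbf 1\{y_\ell=\kappa_{d_1\cdots d_{\ell-1}}\}.$$

Each $t<L-1$ has a unique expansion $u01\cdots1$. Write $\ell(t)=|u|+1$ and $\kappa^t=\kappa_u$, and assign to $t$ a *tag* $z^t\in Z$. The common payoff is
$$G=\psi(T)+\#\{\text{idle workers}\}+h,\qquad \psi(t)=Kt+R'\,\mathbf 1\{t=L-1\},$$
where $R'\in\{0,R\}$ is a *bonus*. The *hint* $h$ is zero unless $T<L-1$ and $z=z^T$. In that case it equals $4$ plus the number of positions at which $y_{\ell(T)}$ agrees with $\kappa^T$.

**Lemma 3.** *Assume $m\ge\max\{k,4\}$, $w\le L$ and $RL2^{4-m/4}\le\eta$. Assume also that the keys are separated, meaning that any two differ in at least $m/4$ positions. Consider an $\eta$-NE of the counter game. If it is pure, or if $w=1$, then $\Pr(T=L-1)\ge3/4$.*

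Finding the current tag exposes a hint toward the next key, and that key advances the counter. The lemma rules out any equilibrium partway through this process.

### B. A Chain of Counters

We next link many counter games so that they must be solved in order. Put
$$\lambda=\frac{32\epsilon}{\eta H^2},\qquad \nu=3A\mu_{\min},\qquad B=\Big\lfloor\frac{S-1}{2m}\Big\rfloor .$$
Let $L$ be the largest power of two for which $D_0:=2R\lambda H^2\le D/8$. Then $L=\Theta(D/(m^9\epsilon))$. Take $w=1$ for randomized outputs, and $w=\min\{\lfloor I/2\rfloor,L\}$ for deterministic outputs. For large $C$, the numerical hypotheses of Lemma 3 hold.

In addition to the register agents and workers, $m$ agents play the bits of a *gate* $g\in\{0,1\}^m$. This uses at most $I$ agents, and the others have no effect.

There is a *rest state* $o$ with reward $0$. Every other state has reward $1$. *Block* $b\in[B]$ consists of the $2m$ states $(b,j,\beta)$ with $j\in[m]$ and $\beta\in\{0,1\}$.

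The unknown parameters are keys $\kappa^{b,t}$ and tags $z^{b,t}$ for each block, and *passwords* $\omega_2,\dots,\omega_{B+1}\in\{0,1\}^m$. At $s=(b,j,\beta)$, let $G_s$ be the counter game of block $b$ with bonus $R\,\mathbf 1\{\beta=\omega_{b+1,j}\}$. The gate is *open* if $b=1$ or $g=\omega_b$. Set
$$F_s(a)=\mathbf 1\{\text{the gate is open}\}\,G_s(a),$$
and set $F_s=0$ at states outside the blocks. Then $0\le F_s\le2R$, and $F_s\le R/16$ when the bonus is zero.

The transitions are as follows, with all remaining probability placed on a self-loop.

- From $o$, move to each other state with probability $\nu/H$.
- From $s\ne o$, move to $o$ with probability $\frac1{2H}-\lambda F_s(a)$. This lies in $[\frac3{8H},\frac1{2H}]$.
- From block $b>1$, move to $(b-1,j',g_{j'})$ with probability $\frac1{128mH}$ for each $j'\in[m]$.

**Lemma 4.** *(a) Every such game is an MPG of range $D$ and satisfies Condition 1 with $t_{\rm mix}\le5H$.*

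*(b) Suppose the keys of each block are separated. Let $\pi$ be an $\epsilon$-NE, and suppose that $\pi$ is deterministic or $w=1$. Then at every state of block $B$, the policy plays $y_k=\kappa^{B,L-2}$ with probability at least $3/4$.*

Once a block is solved, the values of its states spell out the password of the next block. Until then, samples from later blocks are useless. A simulator can direct every sample to the one block where progress is possible. A trajectory spends only an $O(m\nu)$ fraction of its time there.

## VII. Conclusion

Equilibrium at every state of an MPG costs a number of samples linear in $S$ with a simulator, and quadratic in $S$ along a trajectory with nearly uniform coverage. In the range of Corollary 1, the polynomial dependence on $I$, $S$, $A$, $D$, $H$, $\mu_{\min}$ and $\epsilon$ is optimal for deterministic equilibria. For randomized equilibria a factor $I$ separates our bounds. The lower bounds need polylogarithmically many agents, and we do not prove tightness for $D>H$. We have not optimized the logarithmic factors, which are large.

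## References

[1] D. Narasimha, K. Lee, D. Kalathil, and S. Shakkottai, "Multi-agent learning via Markov potential games in marketplaces for distributed energy resources," *IEEE CDC*, 2022.

[2] D. Monderer and L. Shapley, "Potential games," *Games and Economic Behavior*, 1996.

[3] S. Leonardos, W. Overman, I. Panageas, and G. Piliouras, "Global convergence of multi-agent policy gradient in Markov potential games," *ICLR*, 2022.

[4] D. Ding, C.-Y. Wei, K. Zhang, and M. Jovanović, "Independent policy gradient for large-scale Markov potential games," arXiv:2202.04129.

[5] S. R. Etesami, "Fully online decentralized learning in Markov α-potential games with high-probability Nash regret and last-iterate guarantees," arXiv:2612.40623.

[6] Z. Song, S. Mei, and Y. Bai, "When can we learn general-sum Markov games with a large number of players sample-efficiently?" arXiv:2110.04184.

[7] N. Xiong and A. Singh, "Cooperative multi-agent RL with communication constraints," arXiv:2601.12518.

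[8] W. Mao, L. Yang, K. Zhang, and T. Başar, "On improving model-free algorithms for decentralized multi-agent reinforcement learning," arXiv:2110.05707.

[9] A. Sidford, M. Wang, X. Wu, L. Yang, and Y. Ye, "Near-optimal time and sample complexities for solving discounted Markov decision process with a generative model," arXiv:1806.01492.

[10] M. G. Azar, R. Munos, and H. Kappen, "Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model," *Machine Learning*, 2013.

[11] Y. Bartal, "Probabilistic approximation of metric spaces and its algorithmic applications," *FOCS*, 1996.

[12] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, "Generalization in adaptive data analysis and holdout reuse," *NeurIPS*, 2015.

[13] Y. Jin, I. Karmarkar, A. Sidford, and J. Wang, "Reusing samples in variance reduction," arXiv:2509.02526.

[14] D. Aldous, "Minimization algorithms and random walk on the d-cube," *Annals of Probability*, 1983.

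[15] Y. Babichenko and A. Rubinstein, "Communication complexity of Nash equilibrium in potential games," arXiv:2011.06660.

[16] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Mathematical Programming*, 2023.

[17] A. Maurer and M. Pontil, "Empirical Bernstein bounds and sample variance penalization," *COLT*, 2009.

## Supplementary Material

### A. Proof of Lemma 1

Write $V=V_i^U$. Valid answers are underestimates and $v$ only increases. Hence every update preserves the inequality $v\le r_i^{\hat\pi}+\gamma P^{\hat\pi}v$, and so $v\le V_i^{\hat\pi}\le V$ throughout.

Let $P_*$ and $r_*$ be the kernel and reward of an optimal deterministic policy. Let $\sigma_*(s)$ be the standard deviation of $V$ under $P_*(\cdot|s)$. With squares taken entrywise,
$$\gamma^2\sigma_*^2=\gamma^2P_*V^2-(V-r_*)^2\le-(\mathrm{Id}-\gamma P_*)V^2+2H .$$
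Thus $(\mathrm{Id}-\gamma P_*)^{-1}\gamma^2\sigma_*^2\le2H^2$. The rows of this inverse sum to $H$, so Cauchy–Schwarz gives $(\mathrm{Id}-\gamma P_*)^{-1}\gamma\sigma_*\le\sqrt{2H^3}$.

Consider an epoch, and put $u=\|V-\bar v\|$. Then $\|v-\bar v\|\le u$, and $\sigma_{\bar v}\le\sigma_*+u$ at the optimal actions. By (1), each update satisfies
$$V-v_{\rm new}\le\gamma P_*(V-v)+\frac{\gamma\sigma_*+u}{\sqrt{n_0}}+\frac H{n_0}+\frac{2u}{\sqrt{n_1}} .$$
After $\lceil2H\rceil$ updates,
$$\|V-v\|\le e^{-2}u+\frac{\sqrt2\,\xi}8+\frac u8+\frac\xi{64}+\frac u8\le\frac u2+\frac\xi4 .$$
After $E$ epochs the error is at most $H2^{-E}+\xi/2\le\xi$. ∎

### B. Proofs of Lemma 2 and Theorem 1

*Proof of Lemma 2.* Drop the index $i$, and put $\Delta=V^{\mathcal S}-V^\pi$. Lemma 1 gives $\|\hat\Delta-\Delta\|\le\xi$. For $U\subseteq\mathcal S$, define $c_U(s)=\mathbb E_s^\pi\gamma^{\tau_U}$, where $\tau_U\ge0$ is the hitting time of $U$. Fix $j$ and let $U=U_j$.

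Consider $x=V^{\mathcal S}-V^U$. Outside $U$ we have $x\le\Delta\le(6j+1)\xi$. On $U$ we have $x\le\gamma P_*x$, where $P_*$ is the kernel of an unrestricted best response. A positive maximum of $x$ therefore cannot be attained in $U$, so $x\le(6j+1)\xi$ everywhere.

It follows that $f=V^U-V^\pi=\Delta-x$ is at least $4\xi$ on $U_{j+1}$. Also $f\ge0$ and $f\ge\gamma P^\pi f$, because the action of $\pi$ is allowed everywhere. Optional stopping gives $f\ge4\xi c_{U_{j+1}}$.

Next, $f'=V^U-V^{\pi'}$ lies in $[0,\xi]$ by Lemma 1, and satisfies $f'=\gamma P^\pi f'$ outside $U$. Hence $f'\le\xi c_U$. With $C_j=\sum_sc_{U_j}(s)$, Definition 2 now gives
$$\sum_s\big(\Lambda^{\pi'}(s)-\Lambda^\pi(s)\big)\ge4\xi C_{j+1}-\xi C_j. \tag{2}$$

We have $|U_j|\le C_j\le S$. Since $U_J\neq\emptyset$, also $2^JC_J\ge S\ge C_0$. Therefore
$$\sum_{j=0}^{J-1}2^jC_{j+1}=\frac12\sum_{j=1}^{J}2^jC_j\ge\frac12\sum_{j=0}^{J-1}2^jC_j .$$
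The expectation of the right side of (2) is thus at least $\xi\,\mathbb EC_j\ge\xi\,\mathbb E|U_j|$. ∎

*Proof of Theorem 1.* When the algorithm stops, $\Delta_i\le(6J+1)\xi=\epsilon$ for every $i$.

The sum $\sum_s\Lambda^\pi(s)$ has range at most $SD$. By Lemma 2 and telescoping, the expected remaining work, given the history at the start of any round, is at most $W_0=SD/\xi$. Every nonfinal round has work at least one, so the algorithm stops almost surely.

Split the rounds into segments, ending a segment as soon as its work exceeds $2W_0$. A round has work at most $S\le W_0$, so a segment has work at most $3W_0$. By Markov's inequality, each segment is completed with conditional probability at most $1/2$. The total work therefore exceeds $3W_0n$ with probability at most $2^{-n}$. Take $n=\lceil\log_2(3/\delta)\rceil$. ∎

### C. Proofs of Theorems 2 and 3

Put $\theta=\alpha\sigma_v+\alpha^2\|v\|$. Call a batch *good for* $v$ if
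$$|\hat p-Pv|\le\theta\le\hat\theta\le3\theta,$$
and *bad* otherwise.

Fix $v\geq 0$. Bernstein's inequality gives $|\hat p-Pv|\le\theta$ except with probability $2e^{-\iota}$. The sample variance bound [17, Theorem 10] states that $|\hat\sigma-\sigma_v|\le\|v\|\sqrt{2\iota/(N_n-1)}$ except with probability $2e^{-\iota}$. Hence
$$\Pr(\text{a batch is bad for a fixed }v)\le4e^{-\iota}. \tag{3}$$
By the choice of $N_n$, every answer in $[Pv-90\theta,Pv]$ is valid.

*Proof of Theorem 2.* The test in Algorithm 3 has two properties.

- If both batches are good, the test is passed.
- If the audit batch is good and the test is passed, the answer is valid. Indeed, $|\hat p-Pv|\le3\hat\theta'\le9\hat\theta$ and $3\hat\theta'+9\hat\theta\le30\hat\theta'\le90\theta$.

*Step 1: the audit batches are good.* At most $Q$ audit batches are drawn. Fix one by its order of creation, and condition on the history before it is drawn.

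Consider a shadow run that uses the same randomness, except that every test involving this batch is declared passed. The shadow run never reads the batch, so the at most $Q$ vectors it submits to the batch are independent of it. The real run submits the same vectors up to and including the first failed test of this batch, and then discards it.

By (3) and a union bound, with probability at least $1-4Q^2e^{-\iota}=1-\delta/3$, every audit batch is good for every vector submitted to it. On this event all answers are valid, and every alarm is raised on a working batch that is bad for the current vector.

*Step 2: there are fewer than $W$ alarms.* Draw the threshold indices of all rounds in advance and condition on them. Also draw in advance an independent sequence of working batches for each cell and each joint action.

A *record* consists of two lists. The first contains at most $W$ revisions, each given by a round, state, agent and new action. The second contains $W$ names of requests that raise alarms, with repetitions allowed. There are at most $Q^{2W}$ records.

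Fix a record. It determines the policy in every round, the cell of every request, and the working batch from which that request is answered. It also designates $W$ distinct working batches, namely those discarded at its alarms.

Replay each round, starting from the recorded policy and answering $\hat p-9\hat\theta$ from the recorded batches without testing. This defines a vector for each round and slot; use zero if the slot is not reached. Each call to Solve starts from $v=0$. Consequently, *the vectors of a given slot, in all rounds, depend only on working batches of earlier slots.*

Reveal the working batches slot by slot. Given the earlier slots, the designated batches of the current slot are independent and their vectors are fixed. By (3), all $W$ designated batches are bad for the vectors at their alarms with probability at most $(4e^{-\iota})^W$.

If the real run has $W$ alarms and the event of Step 1 holds, then its own record has this property. A union bound over records bounds the probability of this by $(4Q^2e^{-\iota})^W\le\delta/3$.

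*Step 3: conclusion.* Apply Theorem 1 to a modified run that switches permanently to the exact answers $Pv$ just before the first invalid answer, or at the $W$-th alarm. All its answers are valid. It agrees with the real run outside the failure events of Steps 1 and 2. The real run therefore succeeds with probability at least $1-\delta$.

At most $S+W$ combinations of a state and its last revision time occur. For each of them, the first $2I$ calls involve at most $A$ actions each, and the last call involves at most $IA$ agent-action pairs. New cells thus cost at most $6IA(S+W)N$ samples. Alarms cost at most $2WN$. Since $W=\tilde O(SD/\epsilon)$ and $N=\tilde O(H^3/\epsilon^2)$, the bound follows. ∎

*Proof of Theorem 3.* By the strong Markov property, the first $3N$ successors of the various pairs are independent samples from their kernels. Each batch is used once, on a vector determined by other data. A good batch gives an answer in $[Pv-4\theta,Pv]$. By (3), all answers are valid with probability at least $1-\delta/3$.

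To bound the time, fix a pair of stationary probability $\mu\ge\mu_{\min}$. In the stationary chain, the covariance of its indicators at lag $t$ is at most $\mu2^{-\lfloor t/t_{\rm mix}\rfloor}$. Its number of visits in $n$ steps thus has mean $n\mu$ and variance at most $4n\mu t_{\rm mix}$. For $n=\lceil(6N+64t_{\rm mix})/\mu_{\min}\rceil$, Chebyshev's inequality gives at least $3N$ visits with probability at least $3/4$.

From an arbitrary start, $t_{\rm mix}+n$ steps therefore suffice with probability at least $1/2$. Hence $\lceil\log_2(3Q/\delta)\rceil$ such stretches suffice for every pair, agent and round, except with total probability $\delta/3$. There are at most $I(W+1)$ explorations, which gives the stated time. Theorem 1 applies as in Step 3 above. ∎

### D. Proof of Lemma 3

Note that $0\le h\le2m$ and $0\le G\le2R$.

*Pure profiles.* Suppose $T<L-1$. If $z\ne z^T$ and some worker is not idle, that worker gains at least $1$ by becoming idle. If all workers are idle, one of them gains at least $3$ by producing $z^T$. If $z=z^T$, correct a bit on which $y_{\ell(T)}$ differs from $\kappa^T$. This either raises $h$ by $1$ and leaves $T$ unchanged, or raises $T$ and gains at least $K-2m\geq1$. In each case the profile is not an $\eta$-NE.

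For the rest of the proof, let $w=1$ and fix a mixed $\eta$-NE.

*Step 1: one key per register matters.* For a key $\kappa$ of register $\ell$, put
$$\rho(\kappa)=\max_j\prod_{j'\ne j}\Pr(y_{\ell,j'}=\kappa_{j'}).$$
This bounds the probability of $y_\ell=\kappa$, both at the equilibrium and after any unilateral deviation. By separation, two keys of the same register satisfy $\rho(\kappa)\rho(\kappa')\le4^{2-m/4}$. Choose a key $\kappa_{u_\ell}$ of register $\ell$ that maximizes $\rho$, and call it *live*. All its other keys have $\rho\le2^{2-m/4}$.

Let $X_\ell=\mathbf 1\{y_\ell=\kappa_{u_\ell}\}$, and modify the game by redefining the digits as
$$d_\ell=\mathbf 1\{d_1\cdots d_{\ell-1}=u_\ell\}\,X_\ell .$$
At the equilibrium and after any unilateral deviation, this changes the counter or the payoff with probability at most $L2^{2-m/4}\le\eta/(4R)$. The profile is thus a $2\eta$-NE of the modified game. It suffices to prove $\Pr(T=L-1)\ge1-\eta$ in that game, in which we now work.

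The $X_\ell$ are independent, and $\Psi=\psi(T)$ is a nondecreasing function of them.

*Step 2: the counter is concentrated.* Put $q_\ell=\mathbb EX_\ell$ and
$$Y_\ell=q_\ell(1-q_\ell)\,\mathbb E\big[\Psi|_{X_\ell=1}-\Psi|_{X_\ell=0}\big].$$
Let $\Psi'$ be obtained by independently resampling the $X_\ell$ with $\ell$ in a set $\mathcal L$. Resampling them one at a time shows that
$$\mathbb E|\Psi-\Psi'|\le2\sum_{\ell\in\mathcal L}Y_\ell. \tag{4}$$

A *repair* is the deviation in which a register agent always plays its bit of the live key. It raises $X_\ell$ exactly when that bit was the only wrong one. The probability of exactly one wrong bit is at least $q_\ell(1-q_\ell)$. So the expected increases of $\Psi$ under the $m$ repairs of register $\ell$ sum to at least $Y_\ell$.

Each repair loses at most $2m$ in the hint. Hence $Y_\ell\le m(2\eta+2m)\le3m^2$. By (4) with $\mathcal L=[k]$, some $t$ satisfies $\mathbb E|\Psi-\psi(t)|\le6m^3$, and therefore
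$$\Pr(T\ne t)\le6m^3/K=\eta .$$
Suppose for a contradiction that $t<L-1$. Write $t=u01\cdots1$ and $\ell=\ell(t)$.

*Step 3: the other agents are nearly settled.* A repair in a register $\ell'\ne\ell$ changes $G$ by at least half its increase of $\Psi$, minus $\mathbf 1\{T\ne t\}$. Indeed, if it changes $T$, then $\Psi$ rises by at least $K\ge4m$. If it does not, then $h$ changes by at most one, and only when $T\ne t$. Hence $Y_{\ell'}\le6m\eta$, and
$$\sum_{\ell'\ne\ell}Y_{\ell'}\le6m^2\eta. \tag{5}$$

Given $z\ne z^t$, the worker gains at least $3(1-\eta)-(2m+1)\eta\ge2$ in expectation by switching to $z^t$. Hence $\Pr(z\ne z^t)\le\eta$.

*Step 4: register $\ell$ has a profitable deviation.* We have $\Pr(y_\ell=\kappa_u)\le1/2$. If $\kappa_u$ is live, this holds because $T=t$ forces $X_\ell=0$. Otherwise it follows from Step 1. So some bit of $y_\ell$ differs from that of $\kappa_u$ with probability at least $1/(2m)$. Let its agent deviate to the bit of $\kappa_u$.

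On $\{T=t\}$ the gain is nonnegative. It is at least $1$ if, in addition, the bit was wrong and $z=z^t$. This contributes at least $1/(2m)-2\eta$ to the expected gain. On $\{T\ne t\}$ the expected loss in the hint is at most $2m\eta$. It remains to bound the loss in $\Psi$, which is zero if $u=u_\ell$.

Suppose $u\ne u_\ell$. A loss occurs only when the first $\ell-1$ digits of $T$ equal $u_\ell$. In that case $|T-t|\ge2^{k-\ell}$, because $t=u01\cdots1$. The deviation preserves these digits, so it lowers $T$ by less than $2^{k-\ell+1}$. The loss is therefore at most $2|\Psi-\psi(t)|$. This includes the case $T=L-1$, where the bonus appears in both quantities.

Since $u\ne u_\ell$, the event $\{T=t\}$ does not depend on $X_\ell$. Resample every variable except $X_\ell$. The event that the new counter equals $t$ is then independent of the original variables, and has probability at least $1/2$. By (4) and (5),
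$$\mathbb E|\Psi-\psi(t)|\le24m^2\eta .$$

The expected gain of the deviation is thus at least
$$\frac1{2m}-2\eta-2m\eta-48m^2\eta=(16m^2-2m-2)\eta>2\eta,$$
a contradiction. ∎

### E. Proof of Lemma 4

*(a)* If every $F_s$ were zero, the value would be some $v_0$ at $o$ and some $v_1$ at all other states, under every policy. Since $S\nu\le1/2$,
$$v_1-v_0=\Big[1-\gamma\Big(1-\frac1{2H}-\frac{(S-1)\nu}H\Big)\Big]^{-1}\in[H/2,H].$$
Call this value vector $v$, and let $F^\pi(s)=\mathbb E_{a\sim\pi(s)}F_s(a)$. In the actual game,
$$V^\pi-v=\gamma\lambda(v_1-v_0)(\mathrm{Id}-\gamma P^\pi)^{-1}F^\pi\in[0,D_0]^{\mathcal S}. \tag{6}$$
The common value $V^\pi$ is therefore a potential of range at most $D_0\le D$.

From every state, under every action, the next state is $o$ with probability at least $3/(8H)$. Coupling at $o$ gives $t_{\rm mix}\le\lceil4H\rceil\le5H$.

The chain leaves $o$ with probability at most $1/(2H)$, so balancing flows shows that $o$ has stationary probability at least $3/7$. Every other state is entered from $o$ with probability $\nu/H$ and left with probability at most $1/H$. Its stationary probability is thus at least $\nu/3=A\mu_{\min}$. This gives Condition 1.

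*(b)* Write $V=V^\pi$ and $x_s=V(s)-V(o)$. By (6), $x_s\in[H/4,H]$ for $s\ne o$, and the values of any two such states differ by at most $D_0$.

At a state $s$ of block $b$, the Q-value of $a$ is, up to a term independent of $a$,
$$\gamma\lambda x_sF_s(a)+\frac{\gamma}{128mH}\sum_{j}V(b-1,j,g_j), \tag{7}$$
where the sum is absent if $b=1$. The self-loop has probability at least $1-1/H$, so the discounted number of visits to $s$ starting from $s$ is at least $H/2$ under every policy. Considering deviations at $s$ alone, we see that no agent can raise the expectation of (7) by more than $2\epsilon/H$.

We prove by induction on $b$ that, at every state of block $b$, each of the events "the gate is open" and "$T=L-1$" has probability at least $3/4$. The gate is always open in block $1$.

*The counter finishes.* Suppose the claim about the gate holds in block $b$. A deviation by a register agent or worker that raises $\mathbb EG_s$ by $\zeta>0$ raises the expectation of (7) by at least
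$$\frac{3\lambda H}{32}\,\zeta=\frac{3\epsilon}{\eta H}\,\zeta .$$
These agents therefore play an $\eta$-NE of $G_s$. Lemma 3 gives the claim about $T$.

*The values encode the password.* Let $s^+=(b,j,\omega_{b+1,j})$ and $s^-=(b,j,1-\omega_{b+1,j})$. Then $F^\pi(s^+)\ge R/2$ and $F^\pi(s^-)\le R/16$. The Bellman equation at either state reads
$$\frac{V(s)}H+\frac{\gamma x_s}{2H}=1+\gamma\lambda F^\pi(s)x_s+\gamma e_s,\qquad|e_s|\le\frac{D_0}{128H},$$
where $e_s$ accounts for moves to block $b-1$. Subtracting the two equations gives
$$\frac{1+\gamma/2}H\big(V(s^+)-V(s^-)\big)\ge\gamma\lambda RH\Big(\frac18-\frac1{16}-\frac1{32}\Big).$$
Hence $V(s^+)-V(s^-)\ge\lambda RH^2/96$.

*The next gate opens.* At a state of block $b+1$, let gate agent $j$ switch to $\omega_{b+1,j}$. This cannot lower $F_s$. By (7),
$$\Pr(g_j\ne\omega_{b+1,j})\cdot\frac{1}{256mH}\cdot\frac{\lambda RH^2}{96}\le\frac{2\epsilon}H .$$
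This probability is thus at most $12/(m^2R)$. A union bound over $j$ shows that the gate is open with probability at least $3/4$, which completes the induction.

Finally, $T=L-1$ in block $B$ implies $y_k=\kappa^{B,L-2}$. ∎

### F. Proof of Theorem 4

Draw all keys, tags and passwords independently and uniformly. We call the learner's choice of $(s,a)$ a *query*. Put
$$\chi=16m^2\lambda^2H,\qquad n_{\rm sim}=\Big\lfloor\frac{|Z|}{32\chi}\Big\rfloor,\qquad n_{\rm tr}=\Big\lfloor\frac{n_{\rm sim}}{96m\nu}\Big\rfloor,\qquad M=B(L-1)-1 .$$
For large $C$ we have $n_{\rm sim}\ge24H$, and $M$ exceeds any prescribed constant. Moreover, with implied constants independent of $C$,
$$Mn_{\rm sim}=\Theta\Big(\frac{wSA\,DH^3}{m^{18}\epsilon^3}\Big),\qquad Mn_{\rm tr}=\Theta\Big(\frac{wS\,DH^3}{m^{19}\mu_{\min}\epsilon^3}\Big).$$
Let $n_*$ be $n_{\rm sim}$ or $n_{\rm tr}$, according to the access model. It suffices to show that a learner with budget $n<Mn_*/4$ succeeds with probability less than $2/3$ on this random instance.

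The quantities $n$, $n_{\rm sim}$, $B$ and $L$ are bounded by a fixed polynomial in $H/(\epsilon\mu_{\min})$. For large $C$, each of
$$nBL2^{-m},\qquad n_{\rm sim}2^{-m},\qquad BL^2e^{-m/8}$$
is therefore at most $1/100$. By Hoeffding's inequality, the last of these bounds the probability that the keys of some block are not separated.

*Step 1: phases.* Define a *censored* experiment with phases $(b,t)$, for $b\in[B]$ and $0\le t\le L-2$, in lexicographic order. During phase $(b,t)$, the *future words* are the keys of later phases and the passwords $\omega_{b'}$ with $b'>b$.

A query in block $b$ with $y_{\ell(t)}=\kappa^{b,t}$ ends the phase and is passed, still unanswered, to the next phase. Every other query is answered as in the true game, except that all equality tests against future words are declared false. The experiment stops if the last phase begins.

When a query is answered, the future words are uniform and independent of the history. The censored and true experiments can therefore be coupled to agree until the censored one stops, except with probability $nBL2^{-m}$.

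During phase $(b,t)$, an answered query in a later block has $F_s=0$. An answered query in block $b$ has $T\le t$. To see this, write a positive counter as $T=u10\cdots0$, and note that it requires a match with $\kappa_u=\kappa^{b,T-1}$. In particular, the bonus of block $b$ is never paid. The current key and tag thus affect the answers only through the hint, on queries in block $b$ with $T=t$ and $z=z^{b,t}$.

*Step 2: a phase needs many queries in its block.* Condition on the history at the start of phase $(b,t)$, on all earlier keys and tags, and on the passwords up to $\omega_b$. The current key and tag are still uniform. Follow the phase until it ends, the learner stops, or $n_{\rm sim}$ queries have been made in block $b$.

Compare this with a null experiment in which the hint at $T=t$ in block $b$ is zero. Until the phase ends, the null queries coincide with a sequence that is independent of the current key and tag. In the null experiment, the phase therefore ends with probability at most $n_{\rm sim}2^{-m}$. For the same reason, the expected number of queries in block $b$ that use the tag is at most $n_{\rm sim}/|Z|$.

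On such a query, the hint moves mass at most $2m\lambda$ between two outcomes whose probabilities are at least $3/(8H)$ and $1/2$. Bounding relative entropy by the chi-square divergence, the query contributes at most
$$(2m\lambda)^2\Big(\frac{8H}3+2\Big)\le\chi .$$
All other queries contribute zero. By the chain rule, the relative entropy of the null experiment with respect to the censored one, on the key, tag and transcript jointly, is at most $n_{\rm sim}\chi/|Z|\le1/32$. Pinsker's inequality gives
$$\Pr(\text{the phase ends within its first }n_{\rm sim}\text{ queries in block }b)\le\frac1{100}+\frac18<\frac14. \tag{8}$$

*Step 3: a trajectory visits that block rarely.* Consider $n_{\rm tr}$ consecutive steps, from any state and under any history-dependent actions.

During an excursion away from $o$, the block index can only fall, one unit at a time. Such a move is always less likely than a return to $o$. An excursion that starts in block $b'\ge b$ thus reaches block $b$ with probability at most $2^{b-b'}$. It then stays there for at most $3H$ steps in expectation.

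At most $2m\nu n_{\rm tr}/H$ excursions start in any given block, in expectation. Counting also the excursion already in progress, the expected number of visits to block $b$ is at most
$$3H\Big(1+\frac{4m\nu n_{\rm tr}}H\Big)\le\frac{n_{\rm sim}}4 .$$
By Markov's inequality and (8), a phase ends within its first $n_{\rm tr}$ steps with conditional probability at most $1/2$.

*Step 4: conclusion.* Call a phase *short* if it ends within its first $n_*$ queries. In either access model, each phase is short with conditional probability at most $1/2$. A completed phase that is not short consumes at least $n_*$ samples. To reach the last phase with fewer than $Mn_*/4$ samples, more than $3M/4$ of the first $M$ phases must be short. By the Azuma–Hoeffding inequality, this has probability at most $e^{-M/8}$.

From the learner's output, form a guess of $\kappa^{B,L-2}$ by taking the most likely value of $y_k$ at state $(B,1,0)$. If the censored experiment does not reach the last phase, this key is still a future word, and the guess is correct with probability $2^{-m}$. By Lemma 4(b), the guess is correct in the true experiment whenever the keys are separated and the learner succeeds. The success probability is therefore at most
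$$BL^2e^{-m/8}+nBL2^{-m}+e^{-M/8}+2^{-m}<\frac23 .$$

By Lemma 4(a), every instance belongs to the stated class. The two choices of $w$ give the bounds for randomized and deterministic outputs. ∎
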